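# Exactly Optimal Tradeoffs between Individual Fairness and Welfare in Advertising Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad auction is value-stable if users who receive multiplicatively close values from all advertisers see each ad with additively close probabilities. A constraint $f$ specifies how close. Chawla and Jagadeesan showed that, with $k$ advertisers, Inverse Proportional Allocation comes within an additive $1/k$ of the best possible welfare guarantee for a one-parameter family of constraints. For a broader class they came within a logarithmic factor, and asked whether that factor can be made constant.

We show that the factor can be made one. For every constraint $f$, we determine the best approximation ratio that can be guaranteed for all numbers of advertisers, and attain it with a truthful, prior-free auction. We also remove the additive gap. For a class of constraints containing the family above, a second truthful auction is exactly optimal for each $k\ge6$, whereas Inverse Proportional Allocation is strictly suboptimal. The first result extends to position auctions.

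**Keywords:** algorithmic fairness, advertising auctions, value stability.

## 1 Introduction

An advertising platform can treat two similar users very differently even when no advertiser does. If the highest bid always wins, a tiny difference in bids decides which user learns of a job or an apartment. Individual fairness [DHPRZ12, DI19] rules this out by requiring similar users to receive similar distributions over ads.

Building on Chawla, Ilvento and Jagadeesan [CIJ20], Chawla and Jagadeesan [CJ22] expressed this requirement as *value stability*. If the values for two users differ by a factor of at most $\lambda$, the probability of each ad may differ by at most $f(\lambda)$. **We ask exactly how much social welfare this requirement costs.**

The best previous answers are the two main theorems of [CJ22].

1. For $f_\ell(\lambda)=1-\lambda^{-2\ell}$, Inverse Proportional Allocation (IPA) guarantees a fraction $\alpha_\ell=1-\ell^\ell/(\ell+1)^{\ell+1}$ of the unconstrained optimum. No value-stable rule for $k$ advertisers guarantees more than $\alpha_\ell+1/k$.
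2. Suppose that $f$ is nondecreasing, $f(\lambda)/\ln\lambda$ is nonincreasing, and ratio $\alpha$ is achievable for all $k$. Then *capped IPA*, a mixture of IPA and the uniform allocation, guarantees $\alpha/(2+4\ln(1/\alpha))$.

Whether a constant fraction of $\alpha$ can be retained in the second theorem was left open.

### 1.1 Our contributions

**An optimal auction for every constraint.** We associate with $f$ a subadditive envelope $\psi$. *Envelope Allocation* gives advertiser $i$ probability $\psi(\ln v_i-\tau)$, where the threshold $\tau$ makes the probabilities sum to one.

**Theorem 1 (Informal).** *Let $f$ be any constraint. If value-stable rules can achieve ratio $\alpha$ for every number of advertisers, then Envelope Allocation, which is truthful and value-stable, achieves $\alpha$. The largest such $\alpha$ is*
$$1-\sup_{s\ge0}\,(1-e^{-s})(1-\psi(s)).$$

This removes the entire loss in the second theorem of [CJ22], together with both of its hypotheses on $f$. A different algorithm is needed, because capped IPA can lose a nearly logarithmic factor (Example 14).

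**An optimal auction for a given number of advertisers.** The term $1/k$ matters when few advertisers compete, and removing it is our main technical contribution. *Damped Proportional Allocation* allocates in proportion to a power of the values, after discounting the value of any advertiser whose share is large.

**Theorem 2 (Informal).** *For every $\ell>0$ and $k\ge6$, the optimal ratio under $f_\ell$ is exactly*
$$1-\max_{0\le w\le1}(1-w)\left(w^\ell-\tfrac1k\right),$$
*and Damped Proportional Allocation attains it truthfully. The analogous statement holds for all constraints that, on a logarithmic scale, are concave and have a monotone hazard rate.*

For $\ell=1$ the optimum is $1-(k-1)^2/(4k^2)$. With six advertisers this is $119/144\approx0.826$, while the ratio of IPA is at most $17/22\approx0.773$. We also solve the case $k=2$, where the answer has a different form. We do not determine the exact optimum for $k\in\{3,4,5\}$.

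### 1.2 Further extensions

Chawla, Rezvan and Sauerberg [CRS22] extended IPA to position auctions, obtaining ratio $\alpha_\ell$ under $f_\ell$. We obtain the ratio of Theorem 1 in their model for every $f$.

### 1.3 Other related work

Dividing a resource by adjusting one common parameter is classical, as in Young's parametric rules [You87]. Threshold rules also arise as regularized prediction functions [BMN20]. The clipped linear case is known as sparsemax [MA16]. Goldberg, Fanti and Shah [GFS26] show that its multi-winner version has near-optimal additive regret under an $\ell_1$ Lipschitz constraint. Epasto et al. [EMMZ20] study Lipschitz soft-max functions, including their application to logarithms of values, with bounds that are tight up to constant factors. Proportional allocation, used for fair auctions in [CIJ20], is the exponential mechanism [MT07] applied to logarithms of values. Our contribution is to find the curves that make threshold rules exactly optimal.

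We borrow several ideas. The hard instances, with one high value and many equal low values, come from [CIJ20]. Reducing stability to a change in one coordinate comes from [CJ22], as does tightening a constraint by chaining small steps. The passage from identical slots to positions comes from [CRS22].

### 1.4 Outline for the rest of the paper

Section 2 sets up the model. Section 3 defines both algorithms and proves the guarantee for the first, and Section 4 analyzes the second. Section 5 proves optimality. Section 6 treats position auctions.

## 2 Ad auctions and value stability

There are $k\ge2$ advertisers and one slot. An allocation rule maps values $v\in(0,\infty)^k$ to a probability vector $a(v)$. Zero values are handled in Remark 6. We write $x_i=\ln v_i$ throughout. A rule can be implemented truthfully if and only if each $a_i$ is nondecreasing in $v_i$ [Mye81].

**Value stability.** A *constraint* is any function $f:[1,\infty)\to[0,1]$.

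**Definition 3 ([CJ22]).** A rule is *value-stable* for $f$ if, for all $v,v'$ and $i$,
$$|a_i(v)-a_i(v')|\le f(\lambda(v,v')),\qquad\text{where }\ \lambda(v,v')=\max_j\max\{v_j/v'_j,\ v'_j/v_j\}.$$

The *envelope* of $f$ is the function on $\mathbb R$ given by
$$\psi(s)=\inf\Big\{\sum_{j=1}^n f(\lambda_j):\ n\ge0,\ \lambda_j\ge1,\ \sum_{j=1}^n2\ln\lambda_j\ge s\Big\}.$$
It is nondecreasing and vanishes for $s\le0$. Concatenating sequences, and using sequences of length one, gives
$$\psi(s+d)\le\psi(s)+\psi(d),\qquad \psi(2\ln\lambda)\le f(\lambda)\le1. \tag{1}$$

**Definition 4.** Let $\varphi(s)=f(e^{s/2})$ for $s\ge0$. The constraint $f$ is *regular* if $\varphi$ is continuous, concave and not identically zero, $\varphi(0)=0$, and $1-\varphi$ is log-concave.

For regular $f$, the function $\varphi$ is nondecreasing and subadditive, so $\psi=\varphi$ on $[0,\infty)$. Regular constraints include:

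- the family $f_\ell$, with $\psi(s)=1-e^{-\ell s}$;
- the family $(\lambda^\ell-1)/(\lambda^\ell+1)$ of [CIJ20], with $\psi(s)=\tanh(\ell s/4)$;
- the Lipschitz constraints $\min\{1,L\ln\lambda\}$, for $L>0$.

**Social welfare.** The approximation ratio of a rule is $\inf_v a(v)\cdot v/\max_i v_i$. Let $\mathrm{OPT}_k(f)$ be the supremum of this ratio over all value-stable rules for $k$ advertisers, truthful or not. Put $c(s)=1-e^{-s}$. This is the relative loss from choosing an advertiser whose log-value is $s$ below the maximum. Define
$$A(f)=1-\sup_{s\ge0}c(s)\big(1-\psi(s)\big),\qquad A_k(f)=1-\sup_{s\ge0}c(s)\big(1-\tfrac1k-\psi(s)\big).$$

## 3 The allocation algorithms and our results

Both algorithms have the same form. Call a family $\mathcal H$ of nondecreasing curves $h:\mathbb R\to[0,1]$ *admissible* if:

- it is closed under translation of the argument;
- any two members satisfy $h\le h'$ everywhere or $h'\le h$ everywhere;
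- for every $x\in\mathbb R^k$, some member satisfies $\sum_i h(x_i)=1$.

The associated rule picks such a member and sets $a_i=h(x_i)$. Two comparable curves with the same sum agree at every $x_i$, so the rule is well defined. It is symmetric in the advertisers and unchanged when all values are scaled by a common factor.

### 3.1 Incentive compatibility

**Lemma 5.** *Under the rule of an admissible family, raising $x_i$ by $d\ge0$ weakly lowers $a_j$ for every $j\ne i$. It weakly raises $a_i$, to at most $h(x_i+d)$, where $h$ is the curve used at $x$. In particular, the rule is truthful. If the increase in $a_i$ is always at most $\psi(d)$, the rule is value-stable for $f$.*

*Proof.* Let $h'$ be the curve used at the new vector $x'$. If $h'\ge h$, then
$$1=\sum_jh'(x'_j)\ge\sum_jh(x'_j)\ge\sum_jh(x_j)=1,$$
so $h$ also serves at $x'$. We may therefore assume $h'\le h$. The claims about $a_j$ and $a_i$ follow, since the total is fixed.

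For stability, let $\lambda=\lambda(v,v')$, so that $v\le\lambda v'\le\lambda^2v$. Then
$$a_i(v')=a_i(\lambda v')\le a_i(\lambda^2v_i,v_{-i})\le a_i(v)+\psi(2\ln\lambda)\le a_i(v)+f(\lambda).$$
Exchanging $v$ and $v'$ finishes the proof. ∎

**Remark 6 (Zero values).** As in [CJ22], set $f(\infty)=1$, and read $0/0$ as $1$. Replace every zero value by $\delta$ and let $\delta\downarrow0$. By Lemma 5, the share of each advertiser with positive value is monotone in $\delta$. The other advertisers split the remainder equally. So the limit exists, and it inherits all our monotonicity, stability and welfare inequalities.

### 3.2 Envelope Allocation

The envelope may have jumps, and $\beta=\sup\psi$ may be less than $1/k$. To cover both possibilities, let $\psi_\theta(s)=(1-\theta)\psi(s-)+\theta\psi(s+)$ interpolate between the one-sided limits.

**Algorithm 1.** *Envelope Allocation* is the rule whose family consists of the curves $\psi_\theta(\cdot-\tau)$, for $\tau\in\mathbb R$ and $\theta\in[0,1]$, and the constant curves with values in $[\beta,1]$.

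This family is admissible. Its members are comparable because $\psi(s+)\le\psi(s'-)$ whenever $s<s'$. Moreover, every total $m\in\{1,\dots,k\}$ is attained. If $k\beta\le m$, use the constant $m/k$. Otherwise $\sum_i\psi(x_i-\tau)$ decreases from $k\beta>m$ to $0$ as $\tau$ runs over $\mathbb R$. Its one-sided limits bracket $m$ at some $\tau$, and a suitable $\theta$ gives equality.

For $f_\ell$ this rule is IPA. For Lipschitz constraints it is sparsemax applied to scaled log-values.

**Theorem 7.** *For every $f$ and $k$, Envelope Allocation is truthful, is value-stable for $f$, and has approximation ratio at least $A(f)$.*

*Proof.* Taking one-sided limits in $s$ in (1) shows that every curve of the family satisfies $h(s+d)\le h(s)+\psi(d)$. Lemma 5 now gives truthfulness and stability.

For later use, we prove the welfare bound for any total $m$. Let $v_1\ge\dots\ge v_k$ and $a_i=h(x_i)$, with $\sum_ia_i=m$. We claim that
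$$\sum_ia_iv_i\ge A(f)\sum_{i\le m}v_i. \tag{2}$$
Letting $s\to\infty$ in the definition of $A(f)$ shows that $A(f)\le\beta$. This proves (2) for the constant curves.

Otherwise $h=\psi_\theta(\cdot-\tau)$, and $a_i>0$ implies $v_i\ge e^\tau$. Since $\sum_{i>m}a_i=\sum_{i\le m}(1-a_i)$,
$$\sum_{i\le m}v_i-\sum_ia_iv_i\le\sum_{i\le m}(1-a_i)(v_i-e^\tau).$$
A term with $s=x_i-\tau\le0$ is nonpositive. A term with $s>0$ is at most $v_i\,c(s)(1-\psi(s-))$, which is at most $v_i(1-A(f))$ by continuity of $c$. This proves (2), and $m=1$ gives the theorem. ∎

### 3.3 Damped Proportional Allocation

Fix a regular $f$ and $k\ge6$, and put $u=1/k$. Log-concavity forces $\psi(s)\to1$. Thus $c(s)(1-u-\psi(s))$ is positive for small $s>0$ and negative for large $s$. Let $s^*>0$ maximize it, and set
$$z=1-\psi(s^*)\in(u,1),\qquad p^*=1-z+u.$$
Then $1-A_k(f)=c(s^*)(z-u)$. Let $-\eta$ be a supergradient of $\ln(1-\psi)$ at $s^*$, so that
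$$\psi(s)\ge1-ze^{-\eta(s-s^*)}\qquad\text{for all }s\ge0. \tag{3}$$
Taking $s=0$ shows that $\eta>0$.

To motivate the construction, start from equal values and raise one log-value by $s^*$. A rule with ratio $A_k(f)$ must move that advertiser's share from $u$ to $p^*$, which is all the movement that stability allows. We prescribe the speed $\eta T(p)$ of this movement when the share is $p$. For $0<p<1$, let
$$P(p)=z\,\frac{p(1-p)}{u(1-u)},\qquad W(p)=z\Big(\frac{1-p}{z-u}\Big)^2,\qquad T(p)=\min\{P(p),W(p),M\}.$$
The curve $P$ is the speed of a proportional allocation rule. Staying below it will let us control unequal competitors. The curve $W$ makes the welfare loss peak at $p^*$. The constant $M\in[z,1]$ is chosen so that the share arrives at $p^*$ exactly at $s^*$:
$$S(p^*)=s^*,\qquad\text{where }\ S(p)=\frac1\eta\int_u^p\frac{dr}{T(r)}. \tag{4}$$

**Algorithm 2.** Let
$$\gamma=\frac{u(1-u)}{z\eta},\qquad R(p)=\frac1\eta\int_u^p\Big(\frac1{T(r)}-\frac1{P(r)}\Big)dr,\qquad G(p)=\gamma\ln p+R(p).$$
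*Damped Proportional Allocation* sets $a_i=G^{-1}(x_i-\tau)$, with $\tau$ chosen so that $\sum_ia_i=1$.

Equivalently, $a_i$ is proportional to $(v_ie^{-R(a_i)})^{1/\gamma}$.

**Theorem 8.** *For every regular $f$ and every $k\ge6$, Damped Proportional Allocation is well defined, truthful and value-stable for $f$. Its approximation ratio is at least $A_k(f)$.*

## 4 An analysis of Damped Proportional Allocation

The proof of Theorem 8 rests on three lemmas. The first collects what we need from regularity and from the choice of $s^*$.

**Lemma 9.** *We have $-\ln z\le\eta s^*\le(1-z)/z$ and $z(1+\ln z)\ge u$. In particular, $z>1/e>2u$. Moreover, for all $s$,*
$$c(s)\le c(s^*)\Big(1+\frac{z\eta}{z-u}(s-s^*)\Big). \tag{5}$$

The second compares our speed profile with the exponential curve in (3). Let $B=\min\{P,W\}$, let $\mu(t)$ be the length of $\{p\in(0,1):B(p)>t\}$, and define
$$I(y)=\frac{1-z}{z}-\int_z^y\frac{\mu(t)}{t^2}\,dt\qquad(y>0).$$

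**Lemma 10.** *For $y\ge z$ we have $I(y)=\int_u^{p^*}dp/\min\{B(p),y\}$. For every $y>0$,*
$$I(y)\le\frac1y-1+\ln\frac yz. \tag{6}$$

The third reduces both stability and welfare to statements about the single function $S$.

**Lemma 11.** *Suppose that $R$ is nonnegative and nondecreasing, and that $G$ maps $(0,1)$ onto $\mathbb R$. Then Algorithm 2 has the following properties.*

*(a) Raising $x_i$ by $d\ge0$ raises $S(a_i)$ by at most $d$.*

*(b) If an advertiser of highest value has share $p$, the relative welfare loss is at most $(1-p)\,c(S(p))$.*

*Proof of Theorem 8.*

**The rule is well defined and truthful.** Lemmas 9 and 10 give
$$I(1)\le-\ln z\le\eta s^*\le I(z).$$
By continuity, some $M\in[z,1]$ satisfies $I(M)=\eta s^*$. This is (4).

On $(0,u]$ we have $P\le z\le\min\{W,M\}$, so $T=P$ and $R=0$ there. Since $T\le P$ everywhere, $R$ is nondecreasing and nonnegative.

Next, $u<p^*<1-u$, so $W(p^*)=z<P(p^*)$. Both $W$ and $W/P$ are decreasing, so $T=W$ on $[p^*,1)$. Hence $R(p)\to\infty$ as $p\to1$, and $G$ is a continuous increasing bijection from $(0,1)$ to $\mathbb R$. The translates of $G^{-1}$ therefore form an admissible family, and Lemmas 5 and 11 apply.

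**Social welfare.** We have $T\le W$ to the left of $p^*$ and $T=W$ to the right. So for every $p\in(0,1)$, with oriented integrals,
$$\eta(S(p)-s^*)=\int_{p^*}^p\frac{dr}{T(r)}\le\int_{p^*}^p\frac{dr}{W(r)}=\frac{(z-u)^2}{z}\Big(\frac1{1-p}-\frac1{z-u}\Big).$$
Substituting into (5) gives
$$(1-p)\,c(S(p))\le c(s^*)(z-u)=1-A_k(f).$$
Lemma 11(b) yields the claimed ratio.

**Value stability.** Let $0<p<q<1$ and $d=S(q)-S(p)$. By Lemmas 5 and 11(a), it suffices to show that $q-p\le\psi(d)$.

For $0<y\le M$, put $d_y=s^*+\eta^{-1}\ln(z/y)$. Lemma 9 gives $d_y\ge0$, and then (3) gives $\psi(d_y)\ge1-y$. Integrating over the level sets of $T$ and applying (6), we get
$$\begin{aligned}
\int_0^1\Big(1-\frac y{T(r)}\Big)_+dr&=y\int_y^M\frac{\mu(t)}{t^2}\,dt\\
&=y\big(I(y)-\eta s^*\big)\ \le\ 1-y-y\eta d_y.
\end{aligned}\tag{7}$$

*Case 1: $d\ge d_M$.* Choose $y\in(0,M]$ with $d_y=d$. By (7),
$$q-p-y\eta d=\int_p^q\Big(1-\frac y{T(r)}\Big)dr\le1-y-y\eta d.$$
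Thus $q-p\le1-y\le\psi(d)$.

*Case 2: $d<d_M$.* At $y=M$, inequality (7) gives $M\eta d_M\le1-M\le\psi(d_M)$. Using $T\le M$ and then concavity of $\psi$,
$$q-p\le M\eta d\le\frac d{d_M}\psi(d_M)\le\psi(d).\qquad∎$$

We now establish the three lemmas.

*Proof of Lemma 9.* Taking $s=0$ in (3) gives $\eta s^*\ge-\ln z$. The concave function $\psi$ lies above the smooth curve in (3) and touches it at $s^*$. Hence $\psi$ is differentiable there, with $\psi'(s^*)=z\eta$. Concavity and $\psi(0)=0$ then give $z\eta s^*\le1-z$.

The first-order condition for $s^*$ is $c'(s^*)(z-u)=c(s^*)z\eta$. So (5) says that the concave function $c$ lies below its tangent at $s^*$. Taking $s=0$ in (5) gives $z-u\ge z\eta s^*\ge-z\ln z$. Therefore $z(1+\ln z)\ge u>0$, and $z>1/e>1/3\ge2u$. ∎

*Proof of Lemma 10.* Since $p^*<1-u$, we have $B>z$ on $(u,p^*)$ and $B\le z$ elsewhere. For $p\in(u,p^*)$ and $y\ge z$,
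$$\frac1{\min\{B(p),y\}}=\frac1z-\int_z^y\frac{\mathbf 1[B(p)>t]}{t^2}\,dt.$$
Integrating over $p$ proves the first claim.

The right side of (6) minus the left side equals
$$J(y)=\int_z^y\frac{\mu(t)-1+t}{t^2}\,dt.$$
Let $\bar y=\max B>z$. We show that $J\ge0$, first above $\bar y$ and then below it.

*Case 1: $y\ge\bar y$.* Here $I(y)=\int_u^{p^*}dp/B(p)$. The curves $P$ and $W$ cross once, at the point $p_0\in(u,p^*)$ with $p_0/(1-p_0)=u(1-u)/(z-u)^2$. Direct integration gives
$$z\int_u^{p_0}\frac{dp}{P(p)}=2u(1-u)\ln\frac{1-u}{z-u},\qquad z\int_{p_0}^{p^*}\frac{dp}{W(p)}=(1-z)(z-2u).$$
Since $1/y-1+\ln y\ge0$, we obtain
$$zJ(y)\ge-z\ln z-(1-z)(z-2u)-2u(1-u)\ln\frac{1-u}{z-u}.$$
The right side is nonnegative by Proposition 17 in the appendix.

*Case 2: $y<\bar y$.* For $0<t<\bar y$, write $t=z\xi^2$ with $\xi>0$. Then $\{W>t\}=(0,1-(z-u)\xi)$ and $\{P>t\}=(\pi,1-\pi)$, where
$$\pi=\pi(\xi)=\tfrac12\Big(1-\sqrt{1-4u(1-u)\xi^2}\Big).$$
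These intervals intersect because $t<\bar y$. Consequently,
$$\frac{\mu(t)-1+t}{\xi}=N(\xi):=z\xi-\frac{\pi(\xi)}\xi-\max\Big\{\frac{\pi(\xi)}\xi,\ z-u\Big\}.$$
The power series of $\pi(\xi)/\xi$ has nonnegative coefficients. So this function is convex, and $N$ is concave. Since $\pi(1)=u<z-u$, we have
$$N(1)=0,\qquad N'(1)=z-\frac u{1-2u}>\frac1e-\frac14>0.$$

It follows that $N\le0$ for $\xi\le1$, which gives $J(y)\ge0$ for $y\le z$. For $\xi>1$, the function $N$ starts positive and changes sign at most once. Hence the minimum of $J$ on $[z,\bar y]$ is attained at an endpoint. We have $J(z)=0$, and $J(\bar y)\ge0$ by Case 1. ∎

*Proof of Lemma 11.* Integrating $1/P$ shows that
$$S(p)=G(p)-\gamma\ln\frac{1-p}{k-1}. \tag{8}$$

(a) The rule satisfies $G(a_i)=x_i-\tau$ and $1-a_i=\sum_{j\ne i}e^{(x_j-\tau-R(a_j))/\gamma}$. Substituting both into (8) eliminates $\tau$:
$$S(a_i)=x_i-\gamma\ln\Big(\frac1{k-1}\sum_{j\ne i}e^{(x_j-R(a_j))/\gamma}\Big).$$
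When $x_i$ rises, every other $a_j$ weakly falls by Lemma 5, and so does $R(a_j)$. The sum therefore weakly rises, which proves (a).

(b) Let advertiser 1 have the highest value, with $a_1=p$. Using $R\ge0$ and the convexity of $t\ln t$,
$$\sum_{j\ge2}a_jG(a_j)\ge\gamma\sum_{j\ge2}a_j\ln a_j\ge\gamma(1-p)\ln\frac{1-p}{k-1}.$$
Since $x_1-x_j=G(p)-G(a_j)$, equation (8) gives $\sum_{j\ge2}a_j(x_1-x_j)\le(1-p)S(p)$. The relative loss is $\sum_{j\ge2}a_jc(x_1-x_j)$. As $c$ is concave and increasing, Jensen's inequality bounds it by $(1-p)\,c(S(p))$. ∎

## 5 Optimality of the allocation algorithms

### 5.1 Matching upper bounds

The following is the formal version of Theorems 1 and 2. Its upper bound adapts the argument of [CIJ20, CJ22] from $f$ to its envelope. For regular $f$ it coincides with their bound, which we thus show to be exact for $k\ge6$.

**Theorem 12.** *For every constraint $f$ and every $k\ge2$,*
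$$A(f)\le\mathrm{OPT}_k(f)\le A_k(f)\le A(f)+\tfrac1k.$$
*In particular, $\inf_k\mathrm{OPT}_k(f)=A(f)$. If $f$ is regular and $k\ge6$, then $\mathrm{OPT}_k(f)=A_k(f)$.*

*Proof.* The last inequality holds because $c\le1$. Given Theorems 7 and 8, only $\mathrm{OPT}_k(f)\le A_k(f)$ needs proof.

Fix a value-stable rule, viewed as a function of log-values. With $e_i$ the $i$th unit vector, let
$$g(s)=\sup_{t\in\mathbb R}\frac1k\sum_ia_i(t\mathbf 1+se_i),$$
so that $g(0)=1/k$. If $0\le d\le2\ln\lambda$, the vectors $t\mathbf 1+(s+d)e_i$ and $(t+\ln\lambda)\mathbf 1+se_i$ are at $\ell_\infty$ distance exactly $\ln\lambda$. Stability therefore gives $g(s+d)\le g(s)+f(\lambda)$.

Chaining this inequality along any sequence in the definition of $\psi(s)$ yields $g(s)\le1/k+\psi(s)$ for $s\ge0$. Hence some $i$ has $a_i(se_i)\le1/k+\psi(s)$. The relative loss at that vector is at least $c(s)(1-1/k-\psi(s))$. ∎

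### 5.2 Comparison with IPA and capped IPA

IPA sets $a_i=(1-tv_i^{-\ell})_+$, with $t$ chosen to make the total one. On the values $(1,w,\dots,w)$ with $0<w<1$, this gives
$$1-a_1=\frac{(k-1)w^\ell}{k-1+w^\ell}. \tag{9}$$

**Corollary 13.** *For every $\ell>0$ and $k\ge6$, the ratio of IPA with parameter $\ell$ is strictly less than $\mathrm{OPT}_k(f_\ell)$.*

*Proof.* The quantity in (9) equals $w^\ell-w^{2\ell}/(k-1+w^\ell)$, which exceeds $w^\ell-1/k$. Multiply by $1-w$ and take $w=e^{-s^*}$. ∎

For general constraints, the advantage over capped IPA is unbounded.

**Example 14.** Let $L>1$, $b=e^{-L}$ and $f(\lambda)=b\min\{1,2\ln(\lambda)/L\}$. This constraint meets both hypotheses of [CJ22]. Its envelope is $b\min\{1,s/L\}$ for $s\ge0$, so
$$A(f)\ge\inf_{s\ge0}\max\{\psi(s),e^{-s}\}=b.$$

Consider the capped IPA that runs IPA with probability $\kappa$, and suppose it is value-stable for all $k$. Compare equal values with $(\lambda,1/\lambda,\dots,1/\lambda)$ and let $k\to\infty$. By (9), $\kappa f_\ell\le f$. Letting $\lambda\to\infty$ and $\lambda\to1$ gives $\kappa\le b$ and $\kappa\ell\le b/L$.

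Now take one value equal to $1$, $n$ values equal to $w=1/L$, and $n^2$ zeros. As $n\to\infty$, the welfare tends to
$$\kappa(1-w^\ell+w^{\ell+1})\le\kappa\ell\ln L+\frac\kappa L\le b\,\frac{1+\ln L}L.$$
So every choice of parameters loses a factor $\Omega(\ln(1/b)/\ln\ln(1/b))$ against Envelope Allocation.

### 5.3 Two advertisers

Theorem 8 needs some lower bound on $k$, as the next result shows.

**Proposition 15.** *For regular $f$,*
$$\mathrm{OPT}_2(f)=1-\tfrac12\sup_{s\ge0}c(s)(1-\psi(2s)),$$
*and a truthful rule attains this ratio.*

*Proof.* Apply stability to $(e^s,1)$ and $(1,e^s)$, noting that $f(e^s)=\psi(2s)$. On one of these vectors, the lower advertiser gets at least $(1-\psi(2s))/2$. This gives the upper bound.

To attain it, set $a_1=F(x_1-x_2)$, where $F(t)=\frac12\big(1+\operatorname{sgn}(t)\psi(2|t|)\big)$. This rule is monotone and has the stated ratio. If $t$ and $t+d$ lie on the same side of zero, subadditivity gives $F(t+d)-F(t)\le\psi(2d)/2\le\psi(d)$. If $t<0<t+d$, concavity gives
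$$F(t+d)-F(t)=\tfrac12\big(\psi(2t+2d)+\psi(-2t)\big)\le\psi(d).$$
Between two value vectors at ratio $\lambda$, the difference $x_1-x_2$ changes by at most $2\ln\lambda$. Stability follows from (1). ∎

For instance, $\mathrm{OPT}_2(f_1)=25/27<15/16=A_2(f_1)$.

## 6 Position auctions

In the model of [CRS22] there are $n\le k$ slots, with click-through weights $1\ge\omega_1\ge\dots\ge\omega_n\ge0$. Now $v_i$ denotes advertiser $i$'s value per click times her ad-specific click-through rate. If $X_{ij}$ is the probability that she gets slot $j$, the welfare is $\sum_{i,j}v_i\omega_jX_{ij}$. A rule is *ordered value-stable* for $f$ if
$$\Big|\sum_j\rho_j\big(X_{ij}(v)-X_{ij}(v')\big)\Big|\le f(\lambda(v,v'))$$
for all $i,v,v'$ and all weights $1\ge\rho_1\ge\dots\ge\rho_n\ge0$.

**Theorem 16.** *For every $f$, there is a truthful, ordered value-stable position auction with approximation ratio at least $A(f)$. No larger ratio can be guaranteed for all numbers of advertisers and slots.*

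*Proof.* Let $a^{(m)}$ be Envelope Allocation with total $m$, and let $a^{(0)}=0$. The proofs of Lemma 5 and Theorem 7 apply unchanged with total $m$. So each $a^{(m)}$ is monotone, is value-stable, and satisfies (2).

Following [CRS22], set $X_{ij}=a_i^{(j)}-a_i^{(j-1)}$. The entries are nonnegative because the curves are comparable. Each column sums to one, and each row sums to at most one. By the Birkhoff–von Neumann theorem, $X$ is a distribution over assignments.

With $\rho_{n+1}=0$, summation by parts gives
$$\sum_j\rho_jX_{ij}=\sum_{m=1}^n(\rho_m-\rho_{m+1})\,a_i^{(m)}.$$
The coefficients are nonnegative and sum to at most one, which proves ordered stability. Taking $\rho=\omega$ shows that expected clicks are monotone, which proves truthfulness. With the values sorted in decreasing order, (2) shows that the welfare is at least
$$A(f)\sum_{m=1}^n(\omega_m-\omega_{m+1})\sum_{i\le m}v_i=A(f)\sum_{i\le n}\omega_iv_i.$$
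The last sum is the unconstrained optimum. Optimality follows from Theorem 12, which is the case of one slot. ∎

## 7 Future work

Two questions about a fixed number of advertisers remain. The first is the exact ratio for regular constraints when $k\in\{3,4,5\}$. The inequality of Proposition 17 can fail there, so our construction does not cover these cases in general. The second is the exact ratio for constraints that are not regular, which Theorem 12 determines only to within $1/k$.

## A Auxiliary proposition and proof

**Proposition 17.** *Let $u=1/k$ for an integer $k\ge6$, and let $z\in(0,1)$ satisfy $z(1+\ln z)\ge u$. Then*
$$\Gamma(u,z):=-z\ln z-(1-z)(z-2u)-2u(1-u)\ln\frac{1-u}{z-u}\ge0.$$

*Proof.* We have $\Gamma(u,1)=0$, and differentiating in $z$ verifies that
$$\Gamma(u,z)=\int_z^1(1-t)\Big[2-\frac{2u}{t-u}+\frac{\ln t}{1-t}\Big]dt.$$
The bracket is decreasing in $u$, and hence so is $\Gamma$. The bracket is also increasing in $t$, since $\ln t/(1-t)$ is increasing by concavity of the logarithm. So $\partial\Gamma/\partial z$ changes sign at most once, from positive to negative. The minimum of $\Gamma(u,\cdot)$ on an interval $[z_0,1]$ with $z_0>u$ is therefore attained at an endpoint.

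Consequently, $\Gamma(u_0,z_0)\ge0$ implies $\Gamma(u,z)\ge0$ for all $u\le u_0$ and $z\in[z_0,1]$. Three evaluations now suffice.

The hypothesis gives $z>1/e$. The function $t(1+\ln t)$ increases on $[1/e,1]$. It is below $1/6$ at $t=1/2$ and below $1/7$ at $t=3/7$. So $u\le u_0$ and $z\ge z_0$ in the relevant row of the following table.

| Advertisers | $(u_0,z_0)$ | $\Gamma(u_0,z_0)$ |
|---|---|---|
| $k=6$ | $(1/6,\ 1/2)$ | $\frac12\ln2-\frac1{12}-\frac5{18}\ln\frac52>0.008$ |
| $k=7$ | $(1/7,\ 3/7)$ | $\frac37\ln\frac73-\frac4{49}-\frac{12}{49}\ln3>0.012$ |
| $k\ge8$ | $(1/8,\ 1/e)$ | $\frac1e-(1-\frac1e)(\frac1e-\frac14)-\frac7{32}\ln\frac{7e}{8-e}>0.012$ |

All three values are positive, which proves the proposition. ∎
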